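# Stabilization with magnitude and rate limited adaptive parameters: Exact decay rates in the slow adaptation limit

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive control allocator can be kept within the limits of its actuators by confining its parameter matrix to a box and bounding the parameter rate by a number $\rho$. This paper studies what such a parameter can achieve in a controllable and observable linear loop $(A,B,C)$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the real parts of the closed loop eigenvalues at a frozen parameter. Let $k$ be the first index with $\alpha_k>\alpha_{k+1}$ throughout the interior of the box, or $k=n$ if there is none. For every $\rho>0$, output-driven adaptation attains any growth exponent above $\min\alpha_k$, and a periodic schedule attains any exponent above $\min(\alpha_1+\dots+\alpha_k)/k$. Both values are exact as $\rho\to0$, provided that the $k$th gap does not close on the boundary of the box. Slow adaptation therefore does not need a stabilizing constant parameter. One law, which knows neither the loop nor its order, stabilizes all such loops with $\min\alpha_k<0$.

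If the transfer matrix has rank at least two, or has no real blocking zero, then any decay rate is attained by arbitrarily slow adaptation in a large enough box. For these loops, a stabilizing time-varying gain exists exactly when $CB\ne0$ or $\operatorname{tr}A<0$, and it can be chosen periodic and arbitrarily slow. This answers Brockett's stabilization problem for this class.

## 1. Introduction

Magnitude and rate limits of actuators restrict both how far and how fast an adaptive system may change its commands. Adaptive controllers that account for such limits are given by Kárason and Annaswamy (1994) and Gaudio et al. (2019). In adaptive control allocation, the actuator command is $u=\theta v$, where $v$ is the total control input and $\theta$ is an adaptive parameter matrix (Tohidi et al., 2019). The projection algorithm (Pomet & Praly, 1992) bounds the magnitude of $\theta$. Tohidi and Yildiz (2020) proposed a modification intended to bound its rate as well, and suggested its use in other adaptive systems. Their analysis concerns the allocation error and assumes an ideal constant parameter in the projection set. It leaves open which closed loops can be stabilized at all under the two bounds.

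Slowly varying systems are usually studied through their frozen eigenvalues. Stability follows if these stay uniformly in the left half plane (Desoer, 1969), or if the largest real part is negative on average (Solo, 1994). Both tests require some frozen system to be stable. Instability follows if some eigenvalues are in the right half plane and all stay away from the imaginary axis (Skoog & Lau, 1972; Coppel, 1978). These results do not decide the case in which every frozen system is unstable but eigenvalues cross the axis.

Without magnitude and rate bounds, the existence of a stabilizing time-varying output gain is Brockett's (1999) stabilization problem. Leonov (2002) settled low order cases by steering unstable subspaces into stable ones. Conditions for further classes are given by Moreau and Aeyels (2004), Allwright et al. (2005) and Sun (2023). Gains switched by the measured output are studied by Litsyn et al. (2000). A negative trace is a familiar condition in vibrational control (Meerkov, 1980), where matrix entries oscillate rapidly. These methods use jumps, fast oscillations or high gains.

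The main result of this paper is a pair of formulas. In a controllable and observable loop, as the rate limit tends to zero, the best growth exponents of an adaptive law and of a preset schedule converge, respectively, to

$$\min_\theta\alpha_k(\theta)\qquad\text{and}\qquad\min_\theta\frac{\alpha_1(\theta)+\dots+\alpha_k(\theta)}{k}.$$

Here $k$ counts the eigenvalues to the right of the first gap in real part that never closes inside the box. The formulas hold for all dilates of a given box, with at most $n-1$ exceptions. Frozen analysis would suggest the value $\min\alpha_1$, which can be positive when both limits are negative. We also give a single adaptive law for unknown loops. Finally, we show that all gaps close in a large box if the transfer matrix has rank at least two or has no real blocking zero.

The proofs use two existing ideas. The first is the conversion of approximate orbits on projective space into controlled trajectories, which underlies the spectral theory of bilinear systems (Colonius & Kliemann, 2000). The second is the averaging of adjacent Lyapunov exponents in the absence of a dominated splitting (Bochi & Viana, 2005; Bochi & Bonatti, 2012). The closest formula is due to Bochi and Morris (2015). There, an average of $k$ leading exponents describes how far the lower spectral radius can drop under small unstructured perturbations of the matrices. In our problem the system is fixed and only a rate limited gain is available. This suffices because each averaging step requires steering only one vector.

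In short, the question treated here is: "Which linear loops can be stabilized, and how fast, by a bounded parameter that may move only slowly?" We know of no earlier answer for loops of arbitrary order. The results concern the linear operating range of the loop. The transient bound for our model-based laws is $\exp(O(1/\rho))$, and this order is unavoidable if the initial frozen loop is exponentially unstable.

Section 2 contains notation and two preliminary lemmas, and Section 3 states the problem. The formulas are proved in Section 4. Section 5 treats unknown and multivariable loops. Section 6 gives examples, and Section 7 is a summary.

## 2. Notations and preliminaries

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|\theta\|_\infty$ is the largest absolute entry of $\theta$. The letter $c$ denotes a positive constant that may change from line to line. It may depend on the system, the box and the target exponent. It does not depend on time, on the initial state, or on the small quantities $\rho$ and $\delta$.

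For $M\in\mathbb R^{n\times n}$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, put $\pi_j(M)=\sigma_1\cdots\sigma_j$ and $\pi_0=1$. The number $\pi_j(M)$ is the norm of the $j$th compound of $M$, that is, the matrix of its $j\times j$ minors. Hence $\pi_j$ is submultiplicative.

The first lemma is a form of the cancellation used by Bochi and Viana (2005).

**Lemma 2.1.** *Let $M\in\mathbb R^{n\times n}$ and $1\le j<n$. There are subspaces $\mathcal E$ and $\mathcal F$, of dimensions $j$ and $n-j$, such that every matrix $R$ that maps some nonzero vector of $\mathcal E$ into $\mathcal F$ satisfies*

$$\pi_j(MRM)\le2^n\|R\|^j\,\pi_{j-1}(M)\,\pi_{j+1}(M).$$

*Proof.* Let $M=U\Sigma V^T$ be a singular value decomposition. Let $\mathcal E$ be spanned by the first $j$ columns of $U$, and $\mathcal F$ by the last $n-j$ columns of $V$. The hypothesis makes the leading $j\times j$ block of $Q=V^TRU$ singular. Thus the leading $j\times j$ minor of $\Sigma Q\Sigma$ is zero. Every other $j\times j$ minor has absolute value at most

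$$\|R\|^j(\sigma_1\cdots\sigma_j)(\sigma_1\cdots\sigma_{j-1}\sigma_{j+1})=\|R\|^j\pi_{j-1}(M)\pi_{j+1}(M).$$

The compound has at most $2^n$ rows, and $\pi_j(MRM)=\pi_j(\Sigma Q\Sigma)$. ∎

A *$\delta$-chain* for a matrix $H$ is a sequence of nonzero vectors with

$$|z_{i+1}-e^Hz_i|\le\delta|z_i|.$$

Any nonzero multiple of a chain is a chain. We write $\mathcal S(H,a)$ and $\mathcal U(H,a)$ for the real spectral subspaces of $H$ belonging to the eigenvalues with real part $\le a$ and $\ge a$, respectively. The next lemma is a quantitative version of a known property of linear flows on projective space (Colonius & Kliemann, 2000).

**Lemma 2.2.** *Let $a$ be the real part of an eigenvalue of $H$. There is a constant $c$ such that, for all $\delta\in(0,1]$ and all nonzero $x\in\mathcal S(H,a)$ and $x'\in\mathcal U(H,a)$, a $\delta$-chain of at most $c/\delta$ steps leads from $x$ to a nonzero multiple of $x'$.*

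*Proof.* It suffices to construct a $c\delta$-chain of at most $c/\delta$ steps for small $\delta$. We may therefore choose the inner product freely. Rescaling $z_i$ by $e^{-ai}$, we may also assume $a=0$.

On the center subspace $\mathcal V\neq\{0\}$, write $H=J+N$, where $J$ is semisimple, $N$ is nilpotent and $JN=NJ$. Choose an inner product in which $J$ is skew-symmetric and the stable, center and unstable subspaces are orthogonal. Then $e^H$ acts isometrically on the nonzero invariant subspace $\mathcal W=\ker N\subset\mathcal V$.

Put $T=\lceil1/\delta\rceil$. Call a change of relative size $O(\delta)$ a jump. A bounded number of jumps can be absorbed into the adjacent steps of a chain.

*Step 1: from $x$ to $\mathcal V$.* By a jump in a center direction, make the center component at least $\delta|x|$ in norm. Follow $e^H$ for $T$ steps. The stable component shrinks exponentially in $T$, while the center component shrinks at most polynomially. The stable component can now be removed by a jump, which leaves a vector $z\in\mathcal V$.

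*Step 2: from $\mathcal V$ to $\mathcal W$.* The polynomial $p(t)=e^{tN}z$ has degree less than $n$. Markov's polynomial inequality, applied to each scalar projection of $p$, gives

$$\max_{[0,T]}|p'|\le\frac{2n^2}{T}\max_{[0,T]}|p|.$$

For small $\delta$, an integer $i$ nearest to a maximizer of $|p|$ therefore has $|p(i)|\ge\frac12\max|p|$. The vector $z_i=e^{iH}z=e^{iJ}p(i)$ satisfies

$$|Nz_i|=|p'(i)|\le4n^2\delta|z_i|.$$

Since $\operatorname{dist}(z_i,\mathcal W)\le c|Nz_i|$, a jump takes $z_i$ to a nonzero $w\in\mathcal W$.

*Step 3: from $\mathcal W$ to $x'$.* Apply Steps 1 and 2 to $-H$ and $x'$, and reverse the resulting sequence. This gives a $c\delta$-chain for $H$ from a nonzero $w'\in\mathcal W$ to $x'$. Rescale it so that $|w'|=|w|$ and the angle between $w$ and $e^{-TH}w'$ is at most $\pi/2$.

Let $w_0,\dots,w_T$ be equally spaced on the circular arc in $\mathcal W$ from $w$ to $e^{-TH}w'$. The vectors $e^{iH}w_i$ form a $2\delta$-chain from $w$ to $w'$, which joins the two parts. ∎

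## 3. Problem statement

Consider the loop

$$\dot x=Ax+Bu,\qquad v=Cx,\qquad u=\theta(t)v,\tag{1}$$

where $x\in\mathbb R^n$ collects the states of the plant and of a fixed linear controller. The total control input is $v\in\mathbb R^r$, the actuator command is $u\in\mathbb R^m$, and $\theta\in\mathbb R^{m\times r}$ is the allocator parameter. In an over-actuated system, $B=B_u\Lambda$, where $B_u$ is rank deficient and the positive diagonal matrix $\Lambda$ describes actuator effectiveness. No rank condition is imposed on $B$ or $C$. If $v$ is read as a measured output, (1) is the general memoryless linear output feedback loop.

**Standing assumption.** The loop is *minimal*: $(A,B)$ is controllable and $(C,A)$ is observable.

Put $A_\theta=A+B\theta C$. Output feedback preserves minimality, so $(A_\theta,B,C)$ is minimal for every $\theta$. The parameter is confined to a box

$$\Omega=\{\theta:\ \theta_{\min,ij}\le\theta_{ij}\le\theta_{\max,ij}\},\qquad\theta_{\min,ij}<0<\theta_{\max,ij}.$$

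A Lipschitz function $\theta(\cdot)$ is *$\rho$-admissible* if

$$\theta(t)\in\Omega\quad\text{and}\quad\|\dot\theta(t)\|_\infty\le\rho\quad\text{for almost all }t.\tag{2}$$

Since $\dot u=\theta\dot v+\dot\theta v$, condition (2) converts bounds on $v$ and $\dot v$ into bounds on $u$ and $\dot u$. A small $\rho$ corresponds to a small share of the actuator rate being left for adaptation.

Fix $\theta(0)=\theta_0\in\Omega$, and let $\Phi(t)$ be the transition matrix of (1) from time zero. Taking infima over $\rho$-admissible functions, define

$$\lambda_a(\rho)=\sup_{x_0\ne0}\ \inf_{\theta(\cdot)}\ \limsup_{t\to\infty}\frac{\log|\Phi(t)x_0|}{t},\qquad
\lambda_p(\rho)=\inf_{\theta(\cdot)}\ \limsup_{t\to\infty}\frac{\log\|\Phi(t)\|}{t}.$$

In $\lambda_a$, the parameter trajectory may depend on the initial state. Thus no adaptive law obeying (2) has a worst-case exponent below $\lambda_a$, whatever information it uses. In $\lambda_p$, one preset trajectory must serve all initial states.

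**Problem statement:** Find the limits of $\lambda_a(\rho)$ and $\lambda_p(\rho)$ as $\rho\to0$. Construct causal adaptive laws and periodic schedules that come arbitrarily close to these values.

## 4. Attainable decay rates

Let $\alpha_1(\theta)\ge\dots\ge\alpha_n(\theta)$ be the real parts of the eigenvalues of $A_\theta$, repeated by multiplicity. They are continuous in $\theta$.

Let $k$ be the least $j<n$ such that $\alpha_j>\alpha_{j+1}$ throughout the interior of $\Omega$. If there is no such $j$, put $k=n$. Define

$$\mu_a=\min_{\theta\in\Omega}\alpha_k(\theta),\qquad\mu_p=\min_{\theta\in\Omega}\frac1k\sum_{i=1}^k\alpha_i(\theta).\tag{3}$$

The box is *regular* if $k=n$, or if $\alpha_k>\alpha_{k+1}$ also holds on its boundary. At most $n-1$ of the boxes $\gamma\Omega$, $\gamma>0$, are not regular. Indeed, for each $j$, there is at most one $\gamma$ for which the set $\{\alpha_j=\alpha_{j+1}\}$ meets $\gamma\Omega$ but misses its interior.

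We first show that small corrections of the state, in any direction, can be produced by small parameter rates.

**Lemma 4.1.** *Let $\Omega'$ be a compact subset of the interior of $\Omega$. There are $c_0,\delta_0>0$ with the following property. Suppose that $\delta\le\delta_0$, $\theta,\theta'\in\Omega'$, $x\ne0$, and*

$$\|\theta'-\theta\|_\infty\le\delta,\qquad|x'-e^{A_\theta}x|\le\delta|x|.\tag{4}$$

*Then some $c_0\delta$-admissible parameter on $[0,1]$ starts at $\theta$, ends at $\theta'$, and carries the state of (1) from $x$ exactly to $x'$.*

*Proof.* By homogeneity, let $|x|=1$. Put $y(t)=Ce^{tA_\theta}x$. For $\xi\in\mathbb R^n$ and $\Delta\in\mathbb R^{m\times r}$, apply the parameter

$$\vartheta(t)=\theta+t\Delta+t(1-t)B^Te^{(1-t)A_\theta^T}\xi\,y(t)^T.$$

The final state $\Psi(\xi,\Delta)$ is smooth jointly in $(\xi,\Delta,\theta,x)$, and $\Psi(0,0)=e^{A_\theta}x$. By variation of constants,

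$$\partial_\xi\Psi(0,0)=\int_0^1t(1-t)|y(t)|^2\,e^{(1-t)A_\theta}BB^Te^{(1-t)A_\theta^T}\,dt.$$

By observability, the analytic function $y$ has finitely many zeros in $[0,1]$. Controllability then makes this matrix positive definite. Its inverse is uniformly bounded on the compact set $\theta\in\Omega'$, $|x|=1$.

The implicit function theorem therefore applies with uniform constants. For small $\delta$, it gives $\xi$ with $\Psi(\xi,\theta'-\theta)=x'$ and $|\xi|\le c\delta$. Thus $\|\dot\vartheta\|_\infty\le c_0\delta$, and $\vartheta$ stays in $\Omega$ if $\delta_0$ is small. ∎

A *$\delta$-path* is a sequence of pairs $(\theta_i,z_i)$, with $\theta_i\in\Omega'$ and $z_i\neq0$, in which consecutive pairs satisfy (4). For $\rho\le1$ we take

$$\delta=\rho\min\{1,\delta_0,1/c_0\}.\tag{5}$$

By Lemma 4.1, every $\delta$-path is then realized at integer times by a $\rho$-admissible parameter.

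Fix an interior point $\theta^*$ of $\Omega$. By the definition of $k$, for each $j<k$ there is an interior point $\theta^j$ with $\alpha_j(\theta^j)=\alpha_{j+1}(\theta^j)$. From now on, $\Omega'$ is the convex hull of $\theta^*,\theta^1,\dots,\theta^{k-1}$. The next lemma uses the points $\theta^j$ to pass the state from one mode to the next.

**Lemma 4.2.** *There is a constant $c$ such that, for every $\delta\in(0,1]$, each of the following transfers can be made by a $\delta$-path that has at most $c/\delta$ steps and whose parameter starts and ends at $\theta^*$.*

*(i) Any given $x\ne0$ is carried into $\mathcal S(A_{\theta^*},\alpha_k(\theta^*))$.*

*(ii) Given $j<k$ and subspaces $\mathcal E,\mathcal F$ of dimensions $j$ and $n-j$, some nonzero vector of $\mathcal E$ is carried into $\mathcal F$.*

*Proof.* Put $\theta^k=\theta^*$ and

$$\mathcal S_j=\mathcal S(A_{\theta^j},\alpha_j(\theta^j))\quad(j\le k),\qquad
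\mathcal U_j=\mathcal U(A_{\theta^j},\alpha_j(\theta^j))\quad(j<k).$$

Counting eigenvalues, and using $\alpha_j(\theta^j)=\alpha_{j+1}(\theta^j)$ for the second inequality, we get

$$\dim\mathcal S_j\ge n-j+1,\qquad\dim\mathcal U_j\ge j+1.\tag{6}$$

Two kinds of move are available, each taking at most $c/\delta$ steps.

- A *transport* moves the parameter along a segment of $\Omega'$ in increments of at most $\delta$, with $z_{i+1}=e^{A_{\theta_i}}z_i$. It acts on the state by an invertible linear map.
- An *exchange* at $\theta^j$, $j<k$, carries any nonzero vector of $\mathcal S_j$ into any prescribed line of $\mathcal U_j$. It exists by Lemma 2.2.

For (i), transport $x$ to $\theta^1$, where it lies in $\mathcal S_1=\mathbb R^n$. Suppose that the path has reached $\mathcal S_j$ at $\theta^j$, with $j<k$. By (6), $\dim\mathcal U_j+\dim\mathcal S_{j+1}>n$. Hence the transport to $\theta^{j+1}$ maps some line of $\mathcal U_j$ into $\mathcal S_{j+1}$. Exchange into this line, and then transport. By induction the path reaches $\mathcal S_k$ at $\theta^*$.

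For (ii), we have $\dim\mathcal E+\dim\mathcal S_j>n$, so the transport to $\theta^j$ maps a nonzero vector of $\mathcal E$ into $\mathcal S_j$. Also $\dim\mathcal U_j+\dim\mathcal F>n$, so the transport back to $\theta^*$ maps a line of $\mathcal U_j$ into $\mathcal F$. One exchange connects the two. ∎

Part (i) yields an adaptive law. Correcting the state at every step makes this law robust, so we state the result for the perturbed loop

$$\dot x=Ax+Bu+d_1,\qquad v=Cx+d_2,\qquad u=\theta(t)v,\tag{7}$$

where $d_1$ and $d_2$ are measurable.

**Theorem 4.3.** *Let the loop be minimal and let $\beta>\mu_a$. There is a constant $c$ such that, for every $\rho\in(0,1]$, a causal law that uses $(A,B,C)$ and measures only $v$ generates a $\rho$-admissible parameter and guarantees*

$$|x(t)|\le e^{c/\rho+\beta t}|x(0)|,\qquad t\ge0.\tag{8}$$

*This holds for all $x(0)$, all $\theta_0\in\Omega$, and all perturbations in (7) with $|d_1|+|d_2|\le\rho|x|/c$.*

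*Proof.* Choose an interior point $\theta^*$ with $\alpha_k(\theta^*)<\beta$, and take $\delta$ from (5). Suppose $|d_1|+|d_2|\le\varepsilon|x|$, where $\varepsilon$ is small. Then $|\dot x|\le c|x|$, so $|x|$ changes by a bounded factor on each unit interval. We may assume $x(0)\ne0$.

*The estimate.* At integer times $i\ge1$, compute

$$\hat x_i=\mathcal G^{-1}\int_{i-1}^ie^{(t-i)A^T}C^T\Big(v(t)+C\int_t^ie^{(t-s)A}Bu(s)\,ds\Big)dt,\tag{9}$$

where $\mathcal G=\int_{-1}^0e^{tA^T}C^TCe^{tA}dt$ is invertible by observability. This estimate equals $x(i)$ when there are no perturbations. In general,

$$|\hat x_i-x(i)|\le c\varepsilon|x(i)|.\tag{10}$$

*The law.* Move the parameter along a segment from $\theta_0$ to $\theta^*$, arriving at an integer time $i_0$ with $1\le i_0\le c/\rho$. By Lemma 4.2(i), choose a $(\delta/2)$-path $(\theta_i,z_i)$, indexed from $i_0$, that leads from $(\theta^*,\hat x_{i_0})$ into $\mathcal S(A_{\theta^*},\alpha_k(\theta^*))$. Continue it forever by $\theta_i=\theta^*$ and $z_{i+1}=e^{A_{\theta^*}}z_i$. The subspace is reached by time $c/\rho$, and $\alpha_k(\theta^*)<\beta$. Therefore

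$$|z_i|\le e^{c/\rho+\beta i}|x(0)|.\tag{11}$$

On $[i,i+1]$, apply the parameter given by Lemma 4.1 for the transfer from $(\theta_i,\hat x_i)$ to $(\theta_{i+1},z_{i+1})$. If the hypotheses of that lemma ever fail, freeze the parameter. The law is thus always $\rho$-admissible.

*The transfer never fails.* It is possible at $i=i_0$, because $\hat x_{i_0}=z_{i_0}$. Suppose it is made at time $i$. Variation of constants and (10) give $|x(i+1)-z_{i+1}|\le c\varepsilon|x(i)|$. Applying (10) again, we obtain

$$|\hat x_{i+1}-z_{i+1}|\le c\varepsilon|\hat x_{i+1}|.\tag{12}$$

Earlier errors do not accumulate in (12), because each transfer starts from the current estimate. It follows that

$$|z_{i+2}-e^{A_{\theta_{i+1}}}\hat x_{i+1}|\le\frac\delta2|z_{i+1}|+c|\hat x_{i+1}-z_{i+1}|\le\Big(\frac\delta2+c\varepsilon\Big)|\hat x_{i+1}|.$$

If $\varepsilon$ is a small enough multiple of $\rho$, then (4) holds at time $i+1$, which completes the induction. Finally, (10) and (12) give $|x(i)|\le c|z_i|$ for $i\ge i_0$. Together with (11) and $|\dot x|\le c|x|$, this proves (8). ∎

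A preset schedule must serve every initial state, so it cannot place the state in a chosen mode. It can, however, share the growth equally among the first $k$ modes.

**Theorem 4.4.** *Let the loop be minimal and let $\beta>\mu_p$. There is a constant $c$ such that, for all $\rho\in(0,1]$ and $\theta_0\in\Omega$, some $\rho$-admissible periodic parameter with $\theta(0)=\theta_0$ and period at most $c/\rho$ gives*

$$\|\Phi(t)\|\le e^{c/\rho+\beta t},\qquad t\ge0.$$

*Proof.* Choose an interior point $\theta^*$ and $\epsilon>0$ with $\frac1k\sum_{i\le k}\alpha_i(\theta^*)+3\epsilon\le\beta$. Define

$$h_i^0=\sum_{q=1}^i(\alpha_q(\theta^*)+\epsilon),\qquad0\le i\le k.$$

For $0<j<k$, consider the operation that replaces $h_j$ by $(h_{j-1}+h_{j+1})/2$ and keeps the other entries. Applied cyclically, these operations are the Gauss–Seidel iteration for the positive definite discrete Laplacian with end values $0$ and $h_k^0$. The iteration converges to $h_i=ih_k^0/k$. Hence finitely many operations $j_1,\dots,j_L$, independent of $\rho$, produce vectors $h^1,\dots,h^L$ with

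$$h_1^L\le h_k^0/k+\epsilon\le\beta-\epsilon.$$

If $k=1$, take $L=0$.

Let $T>0$. For $l=0,\dots,L$, we construct a $\rho$-admissible schedule from $\theta^*$ to $\theta^*$. Its duration lies in $[2^lT,\,2^lT+c/\rho]$, and its transition matrix $M_l$ satisfies

$$\log\pi_i(M_l)\le2^lTh_i^l+c/\rho,\qquad0\le i\le k.\tag{13}$$

The constants may depend on $L$ but not on $T$.

For $l=0$, hold $\theta^*$ for time $T$. The $i$th compound of $M_0=e^{TA_{\theta^*}}$ is $e^{TH_i}$, where the eigenvalues of $H_i$ are the sums of $i$ eigenvalues of $A_{\theta^*}$. This gives (13).

Given schedule $l$, apply Lemma 2.1 to $M_l$ and $j=j_{l+1}$ to obtain $\mathcal E$ and $\mathcal F$. Lemmas 4.2(ii) and 4.1 supply a $\rho$-admissible excursion from $\theta^*$ to $\theta^*$, of duration at most $c/\rho$, whose transition matrix $R$ maps a nonzero vector of $\mathcal E$ into $\mathcal F$. The bound on the duration gives $\|R\|\le e^{c/\rho}$.

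Run schedule $l$, then the excursion, and then schedule $l$ again, so that $M_{l+1}=M_lRM_l$. By Lemma 2.1,

$$\log\pi_j(M_{l+1})\le2^lT(h^l_{j-1}+h^l_{j+1})+c/\rho=2^{l+1}Th_j^{l+1}+c/\rho.$$

For $i\ne j$, (13) follows from $\pi_i(M_{l+1})\le\|R\|^i\pi_i(M_l)^2$. This completes the construction.

Add to schedule $L$ an initial segment from $\theta_0$ and a final segment back to $\theta_0$, each of duration at most $c/\rho$. Let $T_p$ be the total duration, so that $2^LT\le T_p\le2^LT+c/\rho$. By (13) with $i=1$,

$$\log\|\Phi(T_p)\|\le\beta T_p-2^LT\epsilon+c_1/\rho,$$

where $c_1$ is independent of $T$ and $\rho$. Take $T=c_1/(\epsilon\rho)$. Then $\|\Phi(T_p)\|\le e^{\beta T_p}$ and $T_p\le c/\rho$. Periodic repetition proves the claim. ∎

We now turn to the converse. It follows from an invariant cone argument of the kind used for slowly varying dichotomies (Coppel, 1978).

**Lemma 4.5.** *Let the box be regular. For every $\epsilon>0$, there are $\rho_0,c>0$ and a nonempty open cone $\mathcal C\subset\mathbb R^n$ such that every $\rho_0$-admissible parameter starting at $\theta_0$ gives, for all $t\ge0$,*

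$$|\Phi(t)x_0|\ge c^{-1}e^{(\mu_a-2\epsilon)t}|x_0|\quad(x_0\in\mathcal C),\qquad\|\Phi(t)\|\ge c^{-1}e^{(\mu_p-\epsilon)t}.$$

*Proof.* Suppose first that $k<n$, and put $g=\min_\Omega(\alpha_k-\alpha_{k+1})>0$. We may assume $4\epsilon<g$.

The spectral subspaces of the first $k$ and the last $n-k$ eigenvalues depend smoothly on $\theta$. They have smooth bases on $\Omega$, because $\Omega$ is contractible. Let $A_+(\theta)$ and $A_-(\theta)$ be the restrictions of $A_\theta$ to them. At each $\theta$, Lyapunov's theorem provides inner products in which

$$\langle z_+,A_+z_+\rangle>(\alpha_k-\epsilon)|z_+|^2,\qquad\langle z_-,A_-z_-\rangle<(\alpha_{k+1}+\epsilon)|z_-|^2\tag{14}$$

for nonzero $z_\pm$. These inequalities persist for nearby $\theta$, and they are preserved by convex combinations of inner products. A partition of unity thus gives smoothly varying inner products that satisfy (14) on all of $\Omega$.

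Orthonormalizing the bases gives a smooth change of coordinates $x=W(\theta)z$, in which (14) holds for the Euclidean product and

$$\dot z=\big(\operatorname{diag}(A_+,A_-)+D(t)\big)z,\qquad D=-W^{-1}\dot W.$$

Choose $\rho_0$ so that $\|D\|\le\epsilon/3$.

Whenever $\frac12\le|z_-|/|z_+|\le2$, we have

$$\frac d{dt}\log\frac{|z_-|}{|z_+|}\le-g+2\epsilon+6\|D\|<0$$

almost everywhere. The cone $|z_-|\le|z_+|$ is therefore forward invariant. Inside it,

$$\frac d{dt}\log|z_+|\ge\alpha_k-\epsilon-2\|D\|\ge\mu_a-2\epsilon.$$

This proves the first inequality, with $\mathcal C=W(\theta_0)\{z:|z_-|<|z_+|\}$.

Next take the matrix solution with $Z_+(0)=I_k$ and $Z_-(0)=0$. All linear combinations of its columns stay in the cone. Hence $Z_+$ is invertible, and $Z_-=KZ_+$ with $\|K\|\le1$. Consequently,

$$\dot Z_+=(A_++D_{++}+D_{+-}K)Z_+.$$

Since $\operatorname{tr}A_+=\alpha_1+\dots+\alpha_k$, Liouville's formula gives $\det Z_+(t)\ge e^{k(\mu_p-\epsilon)t}$. The second inequality follows from $\|Z_+\|\ge(\det Z_+)^{1/k}$.

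If $k=n$, the same proof applies with $z_-$ absent. ∎

The main theorem combines these results.

**Theorem 4.6.** *Let the loop (1) be minimal. For every $\rho>0$ and every $\theta_0\in\Omega$, we have $\lambda_a(\rho)\le\mu_a$ and $\lambda_p(\rho)\le\mu_p$. If the box is regular, then*

$$\lim_{\rho\to0}\lambda_a(\rho)=\min_{\theta\in\Omega}\alpha_k(\theta),\qquad
\lim_{\rho\to0}\lambda_p(\rho)=\min_{\theta\in\Omega}\frac1k\sum_{i=1}^k\alpha_i(\theta).$$

*In particular, if $\mu_a<0$, an adaptive law stabilizes the loop exponentially under every positive rate limit. If the box is regular and $\mu_a>0$, then for small $\rho$ there is an open cone of initial states that diverge under every $\rho$-admissible parameter.*

*Likewise, if $\mu_p<0$, a periodic schedule stabilizes the loop exponentially under every positive rate limit. If the box is regular and $\mu_p>0$, no preset schedule stabilizes it for small $\rho$.*

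*Proof.* The upper bounds and the stabilizing laws come from Theorems 4.3 and 4.4. For $\rho>1$, use the constructions for $\rho=1$. The lower bounds and the negative statements follow from Lemma 4.5, in which $\epsilon$ is arbitrary. ∎

**Remark 1.** If $\alpha_1(\theta_0)>0$, the order $1/\rho$ is optimal both for the logarithm of the transient and for the period of a stabilizing schedule. To see this, repeat the cone argument with constant coordinates adapted to $A_{\theta_0}$, where $z_+$ belongs to the eigenvalues with real part $\alpha_1(\theta_0)$. Now $D=W^{-1}B(\theta-\theta_0)CW$. So there is $\eta>0$ such that solutions starting in the cone satisfy

$$|x(t)|\ge c^{-1}e^{\alpha_1(\theta_0)t/2}|x(0)|$$

as long as $\|\theta(t)-\theta_0\|_\infty\le\eta$. Under any $\rho$-admissible parameter, this lasts at least until time $\eta/\rho$. It lasts forever if the parameter is periodic with period at most $\eta/\rho$.

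**Remark 2.** Along (1), the signals $v,\dot v,u,\dot u$ are all bounded by $c|x|$ when $\rho\le1$. For $\beta<0$, Theorems 4.3 and 4.4 therefore give local exponential stability in the presence of magnitude and rate limiters that are inactive on small, slow signals. No global claim is made for a saturated loop. The periodic schedule relies on a precise cancellation, and the robustness margin of order $\rho$ is proved only for the adaptive law.

## 5. Unknown and multivariable loops

The law of Theorem 4.3 uses a model. Its robustness allows the model to be removed by a switching search, in the manner of Mårtensson (1985) and Fu and Barmish (1986). The next theorem is an existence result, and it gives no transient bound that is uniform over the loops.

**Theorem 5.1.** *Fix $m$, $r$, $\Omega$, $\rho>0$ and $\beta\in\mathbb R$. There is one causal law, which measures only $v$ and generates a $\rho$-admissible parameter, such that*

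$$\limsup_{t\to\infty}\frac{\log|x(t)|}{t}<\beta$$

*for every initial condition of every minimal loop (1), of any order, with $\mu_a<\beta$.*

*Proof.* We may assume $\rho\le1$. For each such loop, choose an exponent strictly between its $\mu_a$ and $\beta$, and take the corresponding law of Theorem 4.3. Small errors in $(A,B,C)$ are perturbations of the form allowed in (7). So this law guarantees (8), with the chosen exponent, on an open neighborhood of its nominal loop and from every initial parameter.

For each order, countably many of these neighborhoods cover all the loops under consideration, by the Lindelöf property. Arrange the associated laws, for all orders, in a sequence $\mathcal L_1,\mathcal L_2,\dots$ in which each occurs infinitely often. Let $\beta_\ell<\beta$ be the exponent of $\mathcal L_\ell$.

Put $Y_i=(\int_{i-1}^i|v|^2dt)^{1/2}$. Formula (9) for the true loop, together with $|u|\le c|v|$ and $|\dot x|\le c|x|$, gives

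$$c^{-1}|x(i)|\le Y_i\le c|x(i)|\tag{15}$$

under every admissible parameter.

Hold the parameter until $t_1=1$. Start $\mathcal L_\ell$ at time $t_\ell$, and let $t_{\ell+1}$ be the first integer $i>t_\ell$ with

$$Y_i>\ell\,e^{\beta_\ell(i-t_\ell)}Y_{t_\ell}.$$

Some law in the sequence is valid for the true loop. By (8) and (15), an occurrence of that law with large enough index $\ell$ is never abandoned. Hence the switching stops. For the final index $\ell$, the test and (15) give $|x(t)|=O(e^{\beta_\ell t})$. ∎

With $\beta=0$, Theorems 4.6 and 5.1 show that one law stabilizes every minimal loop with $\mu_a<0$, whatever its actuator effectiveness. If $\mu_a>0$ and the box is regular, even full knowledge of the loop does not help once $\rho$ is small.

It remains to ask when the gaps between the eigenvalues close. Let $G(s)=C(sI-A)^{-1}B$. By its rank we mean its rank over the rational functions. A *real blocking zero* is a real number $z$, not an eigenvalue of $A$, at which the whole matrix $G(z)$ vanishes. Neither notion depends on the effectiveness matrix $\Lambda$.

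**Theorem 5.2.** *Let the loop be minimal, and consider the boxes $\gamma\Omega$ as $\gamma\to\infty$.*

*(i) If $G$ has rank at least two, or has no real blocking zero, then $k=n$ for all large $\gamma$, and $\mu_a\to-\infty$.*

*(ii) If $G$ has real blocking zeros and $z$ is the largest, then $\lim\mu_a\le z$.*

*Proof.* Let $j$ be the least index such that $\alpha_j>\alpha_{j+1}$ on all of $\mathbb R^{m\times r}$, or $j=n$ if there is none. Then $k=j$ for all large $\gamma$, and $\mu_a\to\inf_\theta\alpha_j(\theta)$.

*Step 1: extreme real eigenvalues.* Choose a nonzero entry of $G$, of relative degree $q\ge1$, and close only that channel with a scalar gain $\kappa$. After rescaling $s$ by a positive multiple of $|\kappa|^{1/q}$, the normalized characteristic polynomial tends to $s^{n-q}(s^q\mp1)$ as $|\kappa|\to\infty$. The sign is selected by the sign of $\kappa$. A simple real root of the limit persists as a real root. Hence there are parameters whose rightmost eigenvalue is real and arbitrarily large. There are also parameters whose leftmost eigenvalue is real and arbitrarily negative.

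In particular, $\inf\alpha_n=-\infty$, which proves both statements if $j=n$. From now on, let $j<n$.

Call a pair $(s,\theta)$, with $s$ an eigenvalue of $A_\theta$, *upper* if $\operatorname{Re}s\ge\alpha_j(\theta)$ and *lower* if $\operatorname{Re}s\le\alpha_{j+1}(\theta)$. The two types form disjoint closed sets that contain all pairs. So the type is constant on every connected set of pairs.

*Step 2: the type of a real eigenvalue does not depend on $\theta$.* For real $s$, put

$$\mathcal N_s=\{(x,u):(sI-A)x=Bu\}.$$

By observability, every eigenvector $x$ of $A_\theta$ has $y=Cx\ne0$. Hence the parameters that have the eigenvalue $s$ are exactly

$$\theta=\frac{uy^T}{|y|^2}+Z\Big(I-\frac{yy^T}{|y|^2}\Big),\qquad(x,u)\in\mathcal N_s,\quad y=Cx\ne0,\quad Z\in\mathbb R^{m\times r}.\tag{16}$$

This expression depends only on $Z$ and on the line through $(x,u)$. The permitted lines form the complement of a projective subspace in a real projective space, which is empty or connected. So the set (16) is empty or connected, and every real $s$ that occurs as an eigenvalue has a well-defined type. By Step 1, there are arbitrarily large upper numbers and arbitrarily negative lower numbers.

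*Step 3: motion along the real axis.* Suppose that the real number $s_0$ is not a blocking zero. Then $\mathcal N_{s_0}$ contains a pair with $Cx\ne0$. If $s_0$ is an eigenvalue of $A$, take an eigenvector and $u=0$; otherwise use $G(s_0)\ne0$.

By controllability, $\mathcal N_s$ has constant dimension $m$. The pair therefore extends continuously to nearby $s$. Formula (16) with $Z=0$ gives a continuous choice of $\theta$, so the type is constant near $s_0$. Consequently, the type is defined and constant on every real interval that contains no blocking zero.

If there is no real blocking zero, this contradicts the end of Step 2. Otherwise every $s>z$ is upper. Thus $\inf\alpha_j\le s$ for all $s>z$, which proves (ii).

*Step 4: motion around the blocking zeros.* Suppose that $G$ has rank at least two. Choose constant selection matrices $P$ and $Q$ such that $PGQ$ is a nonsingular $2\times2$ rational matrix. Put

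$$w(s)=Q\,(PG(s)Q)^{-1}\begin{bmatrix}1\\s\end{bmatrix}.$$

This real rational vector is holomorphic on the connected set $\mathcal D$ obtained from $\mathbb C$ by deleting the eigenvalues of $A$ and the zeros of $\det(PGQ)$. On $\mathcal D$, define

$$w_1(s)=\frac{w(s)-w(\bar s)}{s-\bar s},\qquad w_0(s)=w(s)-sw_1(s),$$

with $w_1(s)=w'(s)$ for real $s$. Both vectors are real and continuous in $s$.

The real parameter $\theta(s)=[\,w_0(s)\ \ w_1(s)\,]P$ satisfies $\theta(s)G(s)w(s)=w(s)$. The vector $x=(sI-A)^{-1}Bw(s)$ is nonzero, because $PCx=(1,s)^T$, and it satisfies $A_{\theta(s)}x=sx$. The pairs $(s,\theta(s))$, $s\in\mathcal D$, form a connected set. Hence all but finitely many real numbers have the same type, which contradicts the end of Step 2.

Each hypothesis in (i) thus excludes $j<n$. ∎

**Corollary 5.3.** *Let the loop be minimal, and let $G$ have rank at least two or have no real blocking zero.*

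*(i) For every prescribed exponential decay rate there is a box in which an adaptive law attains that rate under every positive rate limit.*

*(ii) Some locally integrable preset gain $\theta(t)$ makes (1) asymptotically stable if and only if*

$$CB\ne0\quad\text{or}\quad\operatorname{tr}A<0.$$

*In that case there is a box in which, under every positive rate limit, a periodic gain gives exponential stability. If $CB\neq0$, the box can be chosen to give any prescribed decay rate.*

*Proof.* Part (i) follows from Theorems 5.2(i) and 4.3.

For (ii), note that $\operatorname{tr}A_\theta=\operatorname{tr}A+\operatorname{tr}(\theta CB)$. If $CB=0$ and $\operatorname{tr}A\ge0$, then $\det\Phi(t)\ge1$ for every gain, which excludes asymptotic stability. Otherwise, Theorem 5.2(i) gives $\mu_p=\min\operatorname{tr}A_\theta/n<0$ on large boxes. This value tends to $-\infty$ if $CB\neq0$. Theorem 4.4 completes the proof. ∎

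Part (ii) is the answer to Brockett's problem for these loops. By Theorem 5.2(ii), slow adaptation in a large enough box also stabilizes every minimal loop whose real blocking zeros are all negative.

## 6. Application example

### 6.1. An over-actuated loop with no stabilizing constant parameter

Consider two actuators with effectiveness $\Lambda_1,\Lambda_2>0$, and

$$A=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\\Lambda_1&\Lambda_2\end{bmatrix},\qquad C=\begin{bmatrix}2&-1\end{bmatrix},\qquad|\theta_1|,|\theta_2|\le1.$$

The loop is minimal. The effective gain $\kappa=\Lambda_1\theta_1+\Lambda_2\theta_2$ ranges over $[-\gamma,\gamma]$, where $\gamma=\Lambda_1+\Lambda_2$. The frozen characteristic polynomial is

$$s^2+(\kappa-1)s-2\kappa.$$

For $\kappa>0$ the product of its roots is negative, and for $\kappa\le0$ their sum is positive. Every constant parameter therefore gives an exponentially unstable loop.

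The discriminant is $\kappa^2+6\kappa+1$, so the two roots first meet when $\gamma$ reaches $\gamma_0=3-2\sqrt2$. The box is regular for $\gamma\ne\gamma_0$. For $\gamma<\gamma_0$, we have $k=1$ and $\mu_a=\mu_p>0$. For $\gamma>\gamma_0$, we have $k=2$ and

$$\mu_p=\frac{1-\gamma}2,\qquad\mu_a=\frac{1-\gamma-\sqrt{\gamma^2+6\gamma+1}}2<0.$$

Theorem 4.6 shows which kinds of parameter can stabilize the loop when $\rho$ is small.

| Total effectiveness | Constant | Periodic | Adaptive |
|---|---|---|---|
| $0<\gamma<\gamma_0$ | no | no | no |
| $\gamma_0<\gamma<1$ | no | no | yes |
| $\gamma>1$ | no | yes | yes |

With healthy actuators, $\gamma=2$, the limiting exponents are $\mu_p=-0.5$ and $\mu_a\approx-2.56$. Slow periodic stabilization is possible for any loss of total effectiveness below 50%. Slow adaptation tolerates any loss below about 91.4%, and by Theorem 5.1 the loss need not be known.

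### 6.2. A loop for which no box is large enough

Take a minimal realization of $G(s)=s/(s^3+s^2-1)$, which has a blocking zero at the origin. The frozen characteristic polynomial is $s^3+s^2-\theta s-1$. By Descartes' rule of signs, it has exactly one positive root $s_1$. The other two roots have sum $-1-s_1$ and product $1/s_1$, so their real parts are negative.

Thus every box is regular, with $k=1$ and $\mu_a>0$. For each box, all adaptive laws fail once the rate limit is small enough, although $\operatorname{tr}A=-1$. The hypothesis on $G$ in Corollary 5.3 therefore cannot be omitted.

## 7. Summary

For minimal linear loops and regular parameter boxes, the best decay rates under a vanishing parameter rate limit have been determined, both for adaptive laws and for preset schedules. They depend on the group of eigenvalues to the right of the first gap that never closes. Adaptation can select the most stable member of this group, while a schedule obtains the group's average. Both values can be approached under every positive rate limit, and the adaptive value can be approached without a model. If the transfer matrix has rank at least two or has no real blocking zero, all gaps close in a large enough box. Liouville's formula is then the only obstruction to stabilization by an arbitrarily slow periodic gain.
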